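# Oscillations Beyond Period Two Can Freeze or Accelerate Feature Learning in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the edge of stability, gradient descent on a deep linear network keeps the leading singular value oscillating while the weaker ones are still unlearned. In deep matrix factorization the oscillation stays in an invariant subspace and does not affect them. We prove that, among stable periodic oscillations, this conclusion survives small perturbations of the loss exactly when the period is two. For every depth $L\ge3$ and dimension $d$, we derive effective dynamics for the unlearned part of the network, and we draw two consequences. First, any stable oscillation of period at least $d+1$ can stop learning forever. For strongly convex losses arbitrarily close to the factorization loss, gradient descent from small initialization then converges to a rank-one periodic orbit. Second, oscillation can shorten a plateau from polynomial to polylogarithmic length in the inverse initialization scale. This happens at period four for three-layer linear regression on generic, nearly whitened data with one dominant feature, and we find the exact asymptotics of the plateau.

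## 1 Introduction

Gradient descent (GD) with a large learning rate often oscillates [3]. Such oscillation is called *benign* because it is believed to help the network learn. One concrete form of this belief is that oscillating on a strong feature promotes the learning of weak features [4].

Deep linear networks (DLNs) are a natural place to test this. From a small initialization of scale $\alpha$, they learn singular values one at a time, with plateaus of order $\alpha^{-(L-2)}$ in between [5, 6]. The work [1] and its successor [2] show that large learning rates make the leading singular values oscillate while all singular vectors stay fixed. In that model, however, each singular value follows its own scalar recursion, so the oscillation can neither help nor harm any other feature. The decoupling relies on exactly whitened data.

In this work, we ask what the oscillation does to the rest of the network once the loss is perturbed. The answer depends on the period.

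**Our Contributions.** We keep the architecture and initialization of [1] and add a perturbation of size $\epsilon$ to the loss.

- **Effective Dynamics.** An oscillation of period $n$ acts on the unlearned neurons through an explicit bilinear form of rank $n-2$ (Theorem 1). Period two leaves the plateau unchanged under every perturbation, and no longer period does (Theorem 2).
- **Permanent Rank Collapse.** For every depth and dimension, period $n\ge d+1$ can make the rank-one stage of training permanent (Theorem 3). Such periods occur below $1.5$ times the stability threshold.
- **Accelerated Feature Learning.** At depth three, oscillation can reduce the plateau from order $1/\alpha$ to order $\epsilon^{-2}\log(1/\alpha)$ (Theorem 4). This is the generic behavior of nearly whitened linear regression in a period-four window, when the leading feature dominates (Theorem 5).

**Related Works.** Earlier analyses beyond the edge of stability concern the oscillating modes themselves or a neighborhood of the global minima [2, 7–11]. Collapse to subnetworks [12, 13] and improved learning of weak features [4] are known for stochastic GD. We know of no earlier proof that full-batch oscillation changes when, or whether, a DLN learns its next singular value. Appendix A gives more detail.

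**Notation and Organization.** We write $|\cdot|$ for Euclidean and Frobenius norms and $W_{j:i}=W_j\cdots W_i$. Constants $c,C$ never depend on $\alpha$ or $\epsilon$. Section 2 sets up the problem, Section 3 states the general results, and Section 4 treats least squares. The proofs are in Appendices B and C.

## 2 Background

### 2.1 Perturbed Deep Matrix Factorization

Let $L\ge3$, $d\ge2$ and $m=d-1$. For $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times d}$, we run GD with learning rate $\eta$ on
$$f(\Theta)=\tfrac12|W_{L:1}-M^\star|^2+\epsilon\,\rho(W_{L:1}),\tag{1}$$
where $\rho$ is smooth and $\nabla\rho(0)=0$. A linear term in $\rho$ can be absorbed into $M^\star$. As in [1], we initialize at
$$W_L(0)=0,\qquad W_\ell(0)=\alpha I\quad(\ell<L).\tag{2}$$

We assume that $M^\star$ has rank at least two and a simple top singular value. After rescaling and orthogonal changes of basis that preserve the form (2),
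$$M^\star=\operatorname{diag}(1,T),\qquad T=\operatorname{diag}(\sigma_2,\dots,\sigma_d),\qquad 1>\sigma_2\ge\dots\ge\sigma_d\ge0,\quad\sigma_2>0 .$$
In these units the stability threshold is $\eta=2/L$ [2]. We assume $\eta\le1$.

For $\epsilon=0$ all layers stay diagonal [1, Theorem 1]. Let $x_t$ be the common $(1,1)$ entry of $W_1,\dots,W_{L-1}$ in this unperturbed run, and let $z_t$ be that of $W_L$. Then
$$x_{t+1}=x_t+\eta x_t^{L-2}z_t(1-x_t^{L-1}z_t),\qquad z_{t+1}=z_t+\eta x_t^{L-1}(1-x_t^{L-1}z_t).\tag{3}$$
The first feature appears at time $t_1=\min\{t:x_t\ge1/2\}$.

Let $(\bar x,\bar z)$ solve $\dot{\bar x}=\bar x^{L-2}\bar z$, $\dot{\bar z}=\bar x^{L-1}$ from $(1,0)$. This solution blows up at time
$$s_*=\int_0^\infty(1+z^2)^{-(L-1)/2}\,dz .$$
For $L=3$ it is $(\sec,\tan)$, and $s_*=\pi/2$.

### 2.2 Oscillations and Plateaus

On the line $x=z$, recursion (3) becomes $F(a)=a+\eta a^{L-1}(1-a^L)$. Along an orbit $(a_t)$ of $F$, put
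$$k_t=\eta a_t^{2L-2},\qquad q_t=\eta a_t^{L-2},\qquad p_t=k_t-q_t,$$
so that $a_{t+1}=(1-p_t)a_t$.

**Definition 1 (Stable Oscillation).** *A stable oscillation is a positive cycle $(a_t)$ of $F$, of minimal period $n\ge2$, such that all $|p_t|<1$ and*
$$\Big|\prod_{t<n}F'(a_t)\Big|<1,\qquad\Big|\prod_{t<n}(1-k_t\pm\sigma_iq_t)\Big|<1\quad(2\le i\le d).$$

These conditions make the cycle attracting among networks with one neuron per hidden layer.

**Definition 2 (Admissible Scales).** *Fix a compact subset $\mathcal K$ of the basin of the cycle under $F$. A scale $\alpha$ is admissible if $x_{t_1}\in\mathcal K$.*

Thus we consider the scales at which the unperturbed run locks onto the cycle. Appendix C shows that neither definition is vacuous.

**Proposition 1.** *For every $L\ge3$ and $i\ge1$, there is an open interval of learning rates below $3/L$ with a stable oscillation of period $2^i$, for all sufficiently small $\sigma_2$. For every stable oscillation and large enough $\mathcal K$, there are intervals of admissible scales arbitrarily close to $0$.*

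**Definition 3 (Plateau).** *The plateau $\tau\in[0,\infty]$ is the number of steps after $t_1$ until the second singular value of $W_{L:1}$ reaches $c_\star$. Here $c_\star>0$ is any sufficiently small constant independent of $\alpha$ and $\epsilon$.*

For $\epsilon=0$, decoupling gives $\tau\sim\tau_0$ as $\alpha\to0$, where
$$\tau_0=\frac{s_*}{\eta\,\alpha^{L-2}}\Big(\frac1{\sigma_2}-1\Big).$$
From now on we fix a stable oscillation, and $\alpha$ is always admissible.

## 3 Theoretical Results

### 3.1 Effective Dynamics of the Dormant Network

We call the first neuron of each hidden layer *active* and the others *dormant*. The weights fall into three groups:

- The *active weights* are the first row $v$ of $W_1$, the $(1,1)$ entries $w_2,\dots,w_{L-1}$ of the inner layers, and the first column $u$ of $W_L$.
- The *dormant network* $B=(B_1,\dots,B_L)$ consists of the lower right $m\times m$ blocks.
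- The remaining weights are called *mixed*.

The perturbation makes the leading singular vectors move periodically. Let $G_t^{\rm in},G_t^{\rm out}\in\mathbb R^m$ be the entries $2,\dots,d$ of the first row and first column of $\nabla\rho(a_t^Le_1e_1^\top)$. The *response* is the unique $n$-periodic solution in $\mathbb R^m\times\mathbb R^m$ of
$$\begin{aligned}\hat v_{t+1}&=(1-k_t)\hat v_t+q_tT\hat u_t-\eta a_t^{L-1}G_t^{\rm in},\\ \hat u_{t+1}&=(1-k_t)\hat u_t+q_tT\hat v_t-\eta a_t^{L-1}G_t^{\rm out}.\end{aligned}\tag{4}$$

For real $n$-periodic sequences $\phi,\psi$, define
$$Q(\phi,\psi)=\sum_{t<n}\frac{\phi_{t+1}}{a_{t+1}}(\zeta_{t+1}-\zeta_t),\qquad\zeta_{t+1}=(1+p_t)\zeta_t-\frac{\psi_{t+1}-\psi_t}{a_t},\tag{5}$$
where $\zeta=\zeta[\psi]$ is the periodic solution. It is unique because $\prod(1-p_t)=1$, and hence $\prod(1+p_t)=\prod(1-p_t^2)\in(0,1)$.

Writing $\hat v^i,\hat u^i$ for the coordinate sequences of the response, we define the $m\times m$ *coupling matrices*
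$$[A_{\rm in}]_{ij}=Q(\hat v^i,\hat v^j),\qquad[A_{\rm out}]_{ij}=Q(\hat u^i,\hat u^j).$$
Finally, put $\Phi(B)=\langle T,B_{L:1}\rangle$, and let $B^\circ_\ell=\bar x(s_*T)$ for $\ell<L$ and $B_L^\circ=\bar z(s_*T)$.

**Theorem 1 (Effective Dynamics).** *There are $r_0>0$, $\lambda\in(0,1)$ and maps $R_\epsilon$, defined for $r=|B|\le r_0$ and small $\epsilon$, with*
$$\begin{aligned}R_\epsilon(B)={}&B+n\eta\nabla\Phi(B)+\epsilon^2\big(B_1A_{\rm in}^\top,\,0,\dots,0,\,A_{\rm out}B_L\big)\\&+O\big(r^L+\epsilon r^{L-1}+\epsilon^2r^2+\epsilon^3r\big),\end{aligned}\tag{6}$$
*that describe GD in the following sense. For every $\delta>0$ there is $N$ such that, for all sufficiently small $\epsilon$ and $\alpha$, some $t_0\in[t_1,t_1+N]$ satisfies*
$$|B(0)-\alpha B^\circ|\le\delta\alpha,\qquad|B(j+1)-R_\epsilon(B(j))|\le\delta\alpha\lambda^j\tag{7}$$
*until $|B(j)|$ first exceeds $r_0$. Here $B(j)$ is the dormant network at time $t_0+nj$, in suitable orthonormal bases of the hidden layers that may depend on $j$.*

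**Sketch of the Proof.** To first order, a dormant neuron obeys the same linear recursion as the active neuron in its layer. Its multipliers over one period are therefore determined by the path of the active weights, which leads to (5). A center manifold reduction gives (6). Comparison with the unperturbed run across the first plateau gives (7).

**Remarks.** The gradient term in (6) has degree $L-1\ge2$, which is why plateaus are long. The new term is linear, so it dominates when $\alpha^{L-2}\ll\epsilon^2$. It acts like weight decay on the first and last layers, except that it can have either sign.

**Lemma 1 (The Coupling Form).**

1. *$Q$ has rank $n-2$, and $Q(a,\cdot)=Q(\cdot,a)=0$.*
2. *For any $n'\le n-2$ prescribed signs, there are sequences $\phi^1,\dots,\phi^{n'}$ such that $[Q(\phi^i,\phi^j)]$ has real nonzero eigenvalues with those signs.*
3. *Every periodic pair $(\hat v,\hat u)$ is the response of a compactly supported $\rho$ that vanishes near $0$ and near $M^\star$.*

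### 3.2 Neutral, Freezing and Accelerating Oscillations

**Theorem 2 (Only Period Two Is Neutral).**

1. *If $n=2$, then for every $\rho$ we have $\tau/\tau_0\to1$ as $\alpha,\epsilon\to0$, at any relative rate.*
2. *If $n\ge3$, then for every $\kappa>0$ there is a $\rho$ such that $\tau\le\kappa\tau_0$ for $\epsilon=\alpha^{(L-2)/2}$ and all small $\alpha$.*

Recall that a matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Theorem 3 (Permanent Rank Collapse).** *Suppose that $A_{\rm in}$ and $A_{\rm out}$ are Hurwitz. For all small $\epsilon>0$ and all $\alpha\le c\epsilon^2$, the second singular value of $W_{L:1}(t)$ is $O(\alpha)$ for all time, and $W_{L:1}(t)$ converges exponentially to a periodic orbit of rank-one matrices. In particular, $\tau=\infty$.*

*The hypothesis is an open condition on $\rho$. It holds for some $\rho$ if and only if $n\ge d+1$.*

**Remarks.** With $\rho$ from Lemma 1, the loss is a strongly convex function of $W_{L:1}$ with minimizer $M^\star$, which may have full rank. Every local minimum of $f$ is then global [14]. Even so, Proposition 1 and Theorem 3 show that, at every depth $L\ge3$ and in every dimension, GD can learn one feature and never learn the other $d-1$. The proof only uses that the non-active weights are $O(\alpha)$ on arrival near the cycle, so it applies to an open set of initial weights.

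The opposite sign has the opposite effect.

**Theorem 4 (Logarithmic Plateau).** *Let $L=3$, and assume the following.*

- *(a) $A_{\rm out}$ has an algebraically simple eigenvalue $\gamma>0$ that exceeds the real part of every other eigenvalue. Its right and left eigenvectors are $\omega$ and $\omega_*$, and $T\omega\ne0$.*
- *(b) $A_{\rm in}+A_{\rm in}^\top\prec2\gamma I$, and $e^{sA_{\rm in}}$ converges as $s\to\infty$.*
- *(c) $A_{\rm in}$ has an eigenvector $\nu$ with negative eigenvalue and $\omega_*^\top\tan(\pi T/2)\,\nu\ne0$.*

*If $\alpha,\epsilon\to0$ with $\alpha\le\epsilon^3$ and $\epsilon\log(1/\alpha)\to0$, then*
$$\tau=(1+o(1))\,\frac{n}{\gamma\epsilon^2}\,\log\frac{\epsilon^2}{\alpha}.\tag{8}$$

**Remarks.** For $\epsilon=\log^{-2}(1/\alpha)$, the plateau is $O(\log^5(1/\alpha))$, whereas $\tau_0$ has order $1/\alpha$. The first plateau is unaffected, so the first two singular values emerge at asymptotically the same time. Every period $n\ge3$ admits such a $\rho$: by Lemma 1, we can make $A_{\rm out}$ and $-A_{\rm in}$ positive multiples of $e_1e_1^\top$.

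## 4 Results for Least Squares

For least squares the response cannot be chosen freely, because the data determine it. Linear regression with input covariance $I+\epsilon H$ and output–input covariance $M^\star$ is (1), up to a constant, with $\rho(W)=\frac12\operatorname{tr}(WHW^\top)$. Likewise, matrix sensing with second-moment operator $I+\epsilon\mathcal H$ gives $\rho(W)=\frac12\langle W,\mathcal HW\rangle$.

**Theorem 5 (Least Squares at Period Four).** *Let $L=3$. There are an open interval $\mathcal I\ni0.85$ and a constant $\sigma_0>0$, both independent of $d$, such that for $\eta\in\mathcal I$ and $\sigma_2\le\sigma_0$ there is a stable oscillation of period four with the following properties.*

1. *(Regression accelerates.) Let $H$ be symmetric, let $b=(H_{12},\dots,H_{1d})^\top$, and suppose $Tb\ne0$. Then Theorem 4 applies, with $\gamma=(\gamma_0(\eta)+O(\sigma_2^2))\,|Tb|^2$ and $\gamma_0(\eta)>0$.*
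2. *(Sensing freezes.) Let $d=2$, and suppose both off-diagonal entries of $\mathcal H(e_1e_1^\top)$ are nonzero. Then Theorem 3 applies once $\sigma_2$ is small enough in terms of their ratio.*

**Remarks.** The condition $Tb\ne0$ says only that the leading input direction is correlated with at least one weaker feature. It holds for almost every $H$. The signs come from an explicit calculation on four points, displayed in Appendix B.8. The constant $\gamma_0(0.85)\approx9.2\times10^{-4}$ is small, so the speed-up requires a very small $\alpha$.

## 5 Conclusion

Oscillation within an invariant subspace is robustly harmless at period two. At longer periods, an arbitrarily small coupling can remove the next plateau or make it permanent.

Several questions remain open. Our results cover attracting cycles but not chaotic orbits. Rank collapse in general dimension uses a constructed convex loss, and for least squares we prove it only when $d=2$ and $L=3$. The bound $n\ge d+1$ is sharp for the Hurwitz criterion, but we do not exclude other trapping mechanisms when $3\le n\le d$.

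## Appendix

## A Related Work

**Dynamics Beyond the Edge of Stability.** Period-two orbits are studied in [1, 2, 7]. Convergence to them is proved near flat minima in [9] and for rank-one factorization in [10]. Hofmann [8] analyzes the period-doubling cascade of scalar chains and the effects of finite steps on balancing and alignment, including with coupled data. The contraction of layer imbalance by oscillation, which appears here as the factor $\prod(1-p_t^2)$, is known from [2, 7, 8]. Kim and Lee [11] show that oscillation redistributes a singular value among parallel pathways. Different singular values remain decoupled in their model.

**Noise and Weak Features.** The idea of testing an invariant subnetwork through its transverse linear dynamics appears in [12, 13], where gradient noise supplies the driving. Here the driving is deterministic and is generated by the learned feature. Lu et al. [4] prove a benefit of oscillation for stochastic GD on a two-layer convolutional network. Stabilization and destabilization by periodic forcing are classical in mechanics, as in Kapitza's pendulum and parametric resonance.

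## B Deferred Proofs

Let $\Theta[a]$ be the network whose layers all equal $ae_1e_1^\top$. We write $\Theta^\perp$ for the non-active weights. Every input–output path through a dormant neuron uses at least two of them. Hence the *active subspace* $\{\Theta^\perp=0\}$ is invariant for every $\epsilon$.

### B.1 Crossing the First Plateau

**Lemma 2.** *Fix $N$ and let $\alpha,\epsilon\to0$. Up to time $t_1+N$ we have $\Theta^\perp=O(\alpha)$. For $t_1\le t\le t_1+N$, the active weights are within $o(1)$ of those of $\Theta[F^{t-t_1}(x_{t_1})]$, the mixed weights are $O(\epsilon\alpha)$, and $B=\alpha(B^\circ+o(1))$.*

*Proof.* Consider first $\epsilon=0$. Up to time $t_1$, recursion (3) shows that $x_t$ is nondecreasing and $0\le x_t-z_t\le\alpha$.

Fix a large constant $K$. In the time $s=\eta\alpha^{L-2}t$, the $i$-th diagonal entries divided by $\alpha$ follow a convergent Euler scheme for $(\bar x,\bar z)(\sigma_is)$, where $\sigma_1=1$. Once $x_t\ge K\alpha$, we have $x_{t+1}-x_t\asymp x_t^{L-1}$, so only $O((K\alpha)^{2-L})$ steps remain until $t_1$. Since $K$ is arbitrary, $\eta\alpha^{L-2}t_1\to s_*$. This proves the lemma for $\epsilon=0$. It also gives
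$$\sum_{s<t}x_s^{L-3/2}\le Cx_t^{1/2}\qquad(t\le t_1).\tag{9}$$

Let $\Delta_t$ be the perturbed run minus the unperturbed run. We assume inductively that $|\Delta_t|\le x_t/K$ and $|\Delta_t^\perp|\le\alpha$.

At $\Theta[1]$, the Hessian of $\langle M^\star,W_{L:1}\rangle$ is a direct sum of the following blocks:

- the matrix $\mathbf 1\mathbf 1^\top-I$ on the $L$ corner entries;
- a block of norm $\sigma_2$ on the other entries of $u$ and $v$;
- blocks of norm one on the mixed weights, and zero on $B$.

Its norm is therefore $L-1$. Let $J_t$ be the largest operator norm of the unperturbed GD Jacobian within distance $x_t/K$ of the unperturbed iterate. For $K\alpha\le x_t\le1/K$, homogeneity gives
$$J_t\le1+\big(L-1+O(1/K)\big)\eta x_t^{L-2}\le(x_{t+1}/x_t)^{L-1/2}.$$
The range $x_t<K\alpha$ lasts $O(\alpha^{2-L})$ steps, with $J_t\le1+C\alpha^{L-2}$. The range $x_t>1/K$ lasts $O(1)$ steps. Thus
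$$\prod_{s<i<t}J_i\le C(x_t/x_s)^{L-1/2}.$$

Since $\nabla\rho(0)=0$, the perturbation changes step $s$ by $O(\epsilon x_s^{2L-1})$. By (9), $|\Delta_t|\le C\epsilon x_t^{L+1}$.

Every term in the gradient with respect to $\Theta^\perp$ contains a factor from $\Theta^\perp$, which is $O(\alpha)$. Therefore
$$|\Delta^\perp_{t+1}|\le J_t|\Delta_t^\perp|+C\alpha x_t^{L-3}|\Delta_t|+C\epsilon\alpha x_t^{2L-2}\le J_t|\Delta_t^\perp|+C\epsilon\alpha x_t^{2L-2}.$$
Now (9) gives $|\Delta_t^\perp|\le C\epsilon\alpha x_t^L$. For small $\epsilon$ this closes the induction. The bounds $\Delta=O(\epsilon)$ and $\Delta^\perp=O(\epsilon\alpha)$ persist for $N$ more steps. ∎

### B.2 The Return Map and Its Linearization

GD commutes with orthogonal changes of basis in the hidden layers. We remove this freedom near $\Theta_*=\Theta[a_0]$.

Let $\mathcal S$ be the subspace in which the first rows of $W_2,\dots,W_{L-1}$ and the first column of $W_{L-1}$ are multiples of $e_1$. Rotate hidden layer $\ell$ by
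$$\exp\begin{pmatrix}0&-c_\ell^\top\\c_\ell&0\end{pmatrix},\qquad c_\ell\in\mathbb R^m .$$
To first order, this adds $a_0c_\ell$ to both its incoming and its outgoing mixed weights. By the implicit function theorem, unique small $c_\ell$ move any $\Theta$ near $\Theta_*$ into $\mathcal S$.

Let $P_\epsilon$ be the map on $\mathcal S$ given by $n$ GD steps followed by these rotations. It is smooth in $(\Theta,\epsilon)$. It commutes with the *sign changes*, which negate all dormant neurons of one hidden layer. We use coordinates $(B,\xi,\Theta^{\rm a})$ on $\mathcal S$, where $\xi$ denotes the remaining mixed weights and $\Theta^{\rm a}$ the active weights.

**Active Directions.** Let $w=w_2\cdots w_{L-1}$ and $E=W_{L:1}-M^\star+\epsilon\nabla\rho(W_{L:1})$. On the active subspace, $W_{L:1}=wuv^\top$, and one GD step is
$$v'=v-\eta wE^\top u,\qquad u'=u-\eta wEv,\qquad w_\ell'=w_\ell-\eta(w/w_\ell)\,u^\top Ev.\tag{10}$$
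Along the unperturbed cycle, the one-step multipliers are:

- $F'(a_t)$ when all corner entries move together;
- $1+p_t$ on their differences;
- $1-k_t\pm\sigma_iq_t$ on $u_i\pm v_i$, for $i\ge2$.

By Definition 1, all their products over a period have modulus below one. So the cycle persists smoothly in $\epsilon$. Differentiating (10) shows that the entries $2,\dots,d$ of $v_t$ and $u_t$ on the perturbed cycle are $\epsilon\hat v_t+O(\epsilon^2)$ and $\epsilon\hat u_t+O(\epsilon^2)$.

**Dormant Directions.** We linearize in $\Theta^\perp$ along the perturbed cycle. The blocks $B_2,\dots,B_{L-1}$ stay constant, and different dormant neurons decouple.

Consider a dormant neuron of the first hidden layer. Let $x\in\mathbb R^d$ be its input weights, and let $y$ be its weight to the next active neuron. Then
$$x'=x-yg,\qquad y'=y-g^\top x,\qquad g=\eta(w/w_2)E^\top u=(v-v')/w_2 .$$
By (10), the pair $(v,w_2)$ solves the same recursion. It is the direction generated by rotations, and returning to $\mathcal S$ subtracts the multiple of it that makes $y=0$. So the derivative of $P_\epsilon$ on this neuron is the composition of the maps
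$$x\mapsto x+(g^\top x)\,v'/w_2' .\tag{11}$$

At $\epsilon=0$, map (11) multiplies the first coordinate of $x$ by $1+p_t$ and fixes the others. The last hidden layer is symmetric. In the other hidden layers the same calculation holds with scalar $x$. Hence $DP_0(\Theta_*)$ is block diagonal. It is the identity on $B$, and it has spectral radius below one on $\xi$ and on $\Theta^{\rm a}$.

For small $\epsilon$, write $x=(x_1,\beta)$ with $\beta\in\mathbb R^m$. The invariant subspace for the multipliers near one is a periodic graph $x_1=(\epsilon\zeta_t+O(\epsilon^2))^\top\beta$. The first coordinate of (11) gives
$$\zeta_{t+1}=(1+p_t)\zeta_t-(\hat v_{t+1}-\hat v_t)/a_t .$$
The increment in (11) is parallel to $v'$, so
$$\beta'-\beta=\epsilon^2\,\frac{\hat v_{t+1}}{a_{t+1}}(\zeta_{t+1}-\zeta_t)^\top\beta+O(\epsilon^3|\beta|).$$
Over one period, each row of $B_1$ is thus multiplied by $I+\epsilon^2A_{\rm in}+O(\epsilon^3)$. Symmetrically, each column of $B_L$ is multiplied by $I+\epsilon^2A_{\rm out}+O(\epsilon^3)$. We denote the resulting linear map on $B$ by $\Lambda_\epsilon$.

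### B.3 Proof of Theorem 1

We use the center manifold theorem for maps [15, 16] in its usual cut-off form.

> Suppose each eigenvalue at a fixed point of a smooth map has modulus at most one. Fix a finite order of smoothness, and cut off the nonlinear terms outside a small enough neighborhood. The modified map has an invariant graph of a bounded function over the center subspace. The graph has the chosen smoothness and is tangent to that subspace. Deviations from the graph contract by a fixed factor at each step.

By contraction, the graph contains every point that has a backward orbit with bounded stable component. In particular, it contains all nearby fixed points. It is also unique, so it inherits the symmetries of the modified map.

We apply this to $(\Theta,\epsilon)\mapsto(P_\epsilon\Theta,\epsilon)$, with a cut-off invariant under sign changes. We obtain a $C^{L+3}$ graph $(\xi,\Theta^{\rm a})=\Psi(B,\epsilon)$. Let $R_\epsilon$ be the induced map on $B$. It commutes with sign changes, and $DR_\epsilon(0)=\Lambda_\epsilon$.

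By symmetry, $\Psi^\xi(0,\epsilon)=0$ and $R_\epsilon(0)=0$. At $\epsilon=0$, the networks $W_\ell=\operatorname{diag}(a_0,B_\ell)$ form an invariant affine subspace, also after the cut-off. The modified map is a small perturbation of the identity on it, and so is onto. Hence this subspace is the graph of $\Psi(\cdot,0)$.

**The Expansion.** The map $R_0$ consists of $n$ GD steps on $\frac12|B_{L:1}-T|^2$. So $R_0(B)=B+n\eta\nabla\Phi(B)+O(r^L)$.

Starting on the graph, the off-diagonal blocks of all $W_\ell$ and of $E$ are $O(\epsilon)$ throughout a period. So are the rotation parameters $c_\ell$. The lower right block of a product of such matrices equals the product of their lower right blocks, up to $O(\epsilon^2)$. Each gradient contains $L-1$ layers, and the lower right block of $E$ changes by $O(\epsilon)$. Consequently
$$R_\epsilon(B)-R_0(B)=O(\epsilon r^{L-1}+\epsilon^2),$$
and the derivative of $R_\epsilon(B)$ in $\epsilon$ at $0$ is $O(r^{L-1})$.

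The second-order Taylor remainder in $\epsilon$ has the form $\epsilon^2\tilde R(B,\epsilon)$ with $\tilde R\in C^2$. It vanishes at $B=0$, where its derivative in $B$ is $\Lambda_\epsilon-I$. It therefore equals $(\Lambda_\epsilon-I)B+O(\epsilon^2r^2)$. This proves (6).

**Tracking.** Let $h=(h^\xi,h^{\rm a})=(\xi,\Theta^{\rm a})-\Psi(B,\epsilon)$. The sets $\{h=0\}$ and $\{B=0,\,h^\xi=0\}$ are invariant. So in adapted norms and a small enough neighborhood, one return satisfies
$$\begin{aligned}|h'|&\le\lambda_0|h|,&|B'|+|h^{\xi\prime}|&\le\lambda_0^{-1/2}\big(|B|+|h^\xi|\big),\\ |h^{\xi\prime}|&\le\lambda_0|h^\xi|+C|h^{\rm a}||B|,&|B'-R_\epsilon(B)|&\le C\big(|h^\xi|+|h^{\rm a}||B|\big),\end{aligned}$$
for some $\lambda_0\in(0,1)$. With $\lambda=\lambda_0^{1/2}$, these bounds imply
$$|h^\xi(j)|+|B(j+1)-R_\epsilon(B(j))|\le C\lambda^j\big(|h^\xi(0)|+|h(0)||B(0)|\big).\tag{12}$$

Since $\mathcal K$ is compact, the orbit of $x_{t_1}$ under $F$ comes within any prescribed distance of $a_0$ in a bounded number of steps. Choose $t_0$ accordingly. Lemma 2 then makes $|h(0)|$ as small as desired. It also gives $h^\xi(0)=O(\epsilon\alpha)$, because the initial rotation is $O(\epsilon\alpha)$ and $\Psi^\xi=O(\epsilon r)$. Now (12) gives (7). ∎

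We record two consequences. During period $j$, the second singular value of $W_{L:1}$ is $O(|B(j)|+\alpha)$. At the start of that period,
$$W_{L:1}=\operatorname{diag}\big(a_0^L,\,B_{L:1}(j)\big)+O(\epsilon+\lambda^j).\tag{13}$$
When taking limits along a sequence $\alpha,\epsilon\to0$, we let $\delta\to0$ in (7) slowly enough that $N$ is negligible compared with the plateau.

### B.4 Proof of Lemma 1

We have $Q(\cdot,\psi)=0$ exactly when $\zeta[\psi]$ is constant. Since $p_ta_t=a_t-a_{t+1}$, this means $\psi\in\operatorname{span}(\mathbf 1,a)$. So $Q$ has rank $n-2$, and its left kernel $\mathcal N$ has dimension two. The identity $Q(a,\cdot)=0$ follows by telescoping. This proves part 1.

For part 2 we may assume $n\ge3$. Shifting the index in (5) and using $1/a_t=(1-p_t)/a_{t+1}$ gives $Q(\mathbf 1,\psi)=-\sum p_t\zeta_t/a_{t+1}$. Substituting the recursion for $\zeta$ into (5) gives a second expression. Averaging the two yields
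$$Q(\mathbf 1,\psi)=-\frac12\sum_{t<n}\frac{\psi_{t+1}-\psi_t}{a_ta_{t+1}} .$$
This vanishes for all $\psi$ only if $a_ta_{t+1}$ is constant, which would force $n\le2$. Thus $\mathbf 1$ lies in the right kernel but not in $\mathcal N$.

We now choose the $\phi^i$ inductively so that the leading principal minors $D_i$ of $[Q(\phi^i,\phi^j)]$ have any prescribed nonzero signs. Put $D_0=1$. Assume that $D_{i-1}\ne0$ and
$$\mathbf 1\notin V:=\mathcal N+\operatorname{span}(\phi^1,\dots,\phi^{i-1}).$$
Subtract a combination of the $\phi^j$, $j<i$, from $\mathbf 1$ to obtain $\chi$ with $Q(\chi,\phi^j)=0$ for all $j<i$. Then $\chi\notin\mathcal N$, so some $\psi$ has $Q(\chi,\psi)\ne0$. If $i<n-2$, we can also require $\psi\notin V+\mathbb R\mathbf 1$, since this subspace has dimension at most $i+2<n$.

Put $\phi^i=\psi+c\mathbf 1$. The parameter $c$ enters only through the last row of the minor, and
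$$D_i=\text{const}+c\,D_{i-1}\,Q(\chi,\psi).$$
So $D_i$ can be given either sign. If $i<n-2$, the choice of $\psi$ preserves the induction hypothesis.

Following the scaling idea of Fisher and Fuller [17], replace $\phi^i$ by $\delta^i\phi^i$ and let $\delta\to0$. The $i$-th elementary symmetric function of the eigenvalues is $\delta^{i(i+1)}(D_i+o(1))$. Hence the eigenvalues are $\delta^{2i}(D_i/D_{i-1}+o(1))$. Their moduli are distinct, so they are real. This proves part 2.

For part 3, solve (4) for $G_t^{\rm in}$ and $G_t^{\rm out}$. The points $a_t^Le_1e_1^\top$ are distinct, and they differ from $0$ and $M^\star$. We can therefore prescribe $\nabla\rho$ at them using bump functions. ∎

### B.5 Proof of Theorem 2

The following lemma handles the end of a plateau.

**Lemma 3 (Escape).** *For each $c_1>0$ there are $\delta_1,c_2,C>0$ with the following property. Let $0<|B(0)|\le r_1\le\delta_1$ and $\Phi(B(0))\ge c_1|B(0)|^L$. Suppose that*
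$$|B(j+1)-B(j)-n\eta\nabla\Phi(B(j))|\le\delta_1|B(j)|^{L-1}$$
*as long as $|B(0)|\le|B(j)|\le r_1$. Then $|B(j)|$ exceeds $r_1$ within $C|B(0)|^{2-L}$ steps, and at that time $\Phi(B(j))\ge c_2r_1^L$.*

*Proof.* A polynomial has finitely many critical values on the unit sphere. Choose $c_2\in(0,c_1/2)$ so that $\Phi$ has none in $[c_2,2c_2]$. Let $\nabla_S$ denote the spherical gradient. One step changes $\varphi=\Phi(B/r)$ and $r$ by
$$r^{L-2}\big(n\eta|\nabla_S\Phi(B/r)|^2+O(\delta_1)\big)\qquad\text{and}\qquad r^{L-1}\big(n\eta L\varphi+O(\delta_1)\big),$$
respectively. For small $\delta_1$, the value $\varphi$ increases inside $[c_2,2c_2]$ and cannot jump across this interval. So $\varphi\ge c_2$ throughout, and $r$ grows by at least $cr^{L-1}$ per step. ∎

We use Lemma 3 with a small fixed $r_1$. By (13), its conclusion implies that the plateau has ended.

**Part 1.** Let $n=2$. On the perturbed cycle, the increments of $v$ are $\pm\Delta v$ and those of $u$ are $\pm\Delta u$. Both vectors are nearly parallel to $e_1$.

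Take any small $B$ with at least two zero blocks. Complete the rows of $B_1$ to vectors orthogonal to $\Delta v$. Complete the columns of $B_L$ to vectors orthogonal to $\Delta u$. Take the inner layers block diagonal, and put the active weights on the cycle.

The dormant path contributes nothing to $W_{L:1}$. The gradients of its own weights vanish, because each contains a zero block. The gradients of the inner mixed weights vanish, because (10) gives $E^\top u\parallel\Delta v$ and $Ev\parallel\Delta u$ at both steps. So this network is a fixed point of $P_\epsilon$, and $R_\epsilon(B)=B$.

A monomial of degree at most $L-2$ omits at least two blocks. Hence $R_\epsilon(B)-B$ has no Taylor terms of these degrees, and
$$R_\epsilon(B)=B+2\eta\nabla\Phi(B)+O(\epsilon r^{L-1}+r^L).$$
By (7), in the time $s=n\eta\alpha^{L-2}j$, the sequence $B(j)/\alpha$ converges to the solution of $\dot B=\nabla\Phi(B)$ from $B^\circ$. The convergence is locally uniform before blow-up.

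This solution is diagonal, with entries $(\bar x,\bar z)(\sigma_i(s_*+s))$. It blows up at $s=s_*(1/\sigma_2-1)$ and satisfies $\Phi\ge c_1r^L$. When its norm reaches a large value $K$, Lemma 3 ends the plateau within rescaled time $O(K^{2-L})$. Letting $K\to\infty$ gives $\tau/\tau_0\to1$.

**Part 2.** By Lemma 1, for any $\Gamma>0$ we can choose $\rho$ with $A_{\rm in}=0$ and $A_{\rm out}=n\eta\Gamma e_1e_1^\top$. When $\epsilon^2=\alpha^{L-2}$ and $r=O(\alpha)$, the error in (6) is $o(\alpha^{L-1})$. So $B/\alpha$ again has a diagonal limit. Its leading entries satisfy
$$\dot x=\sigma_2x^{L-2}z,\qquad\dot z=\sigma_2x^{L-1}+\Gamma z,$$
and its other entries are as in part 1.

Since $z\ge z(0)e^{\Gamma s}$ and $\dot x\ge\sigma_2z$, both $x$ and $z$ become arbitrarily large in arbitrarily short time as $\Gamma\to\infty$. Hence the blow-up time tends to zero.

The function $z$ increases, and $(z^2-x^2)^{\cdot}=2\Gamma z^2$. Integrating over a final interval of length at most $1/(4\Gamma)$ gives $x^2-1\le z^2\le2x^2+C$ near blow-up. Thus $\Phi\ge c_1r^L$ there.

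For $r\ge K\alpha$, the linear term in (6) is $O(K^{2-L}r^{L-1})$. So Lemma 3 applies as before, and a large $\Gamma$ gives $\tau\le\kappa\tau_0$. ∎

### B.6 Proof of Theorem 3

Choose Lyapunov norms for the two Hurwitz matrices, and let $b=|B_1|+|B_L|$ in these norms. For small $\epsilon$, the map $\Lambda_\epsilon$ contracts $b$ by a factor $1-2c\epsilon^2$.

Suppose $B_1=B_L=0$, the mixed weights vanish, and the active weights lie on the cycle. Then all non-active gradients vanish, whatever the inner blocks are. These networks are fixed points of $P_\epsilon$, so they lie on the graph of $\Psi$.

Thus $R_\epsilon(B)-\Lambda_\epsilon B$ vanishes when $b=0$. Its derivative is $O(r)$, so it is $O(rb)$. While $r$ is at most a small multiple of $\epsilon^2$, (7) gives
$$b_{j+1}\le(1-c\epsilon^2)b_j+C\alpha\lambda^j,\qquad|B_\ell(j+1)-B_\ell(j)|\le Cr_jb_j+C\alpha\lambda^j\quad(1<\ell<L).$$
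It follows that $b_j\le C\alpha$ and $\sum_jb_j\le C\alpha/\epsilon^2$. Therefore
$$\max_jr_j\le C\alpha+C(\alpha/\epsilon^2)\max_jr_j .$$

If $\alpha/\epsilon^2$ is small enough, this gives $r_j\le C\alpha$, so the estimates hold for all $j$. Then $b_j$ and $h(j)$ decay exponentially, and the inner blocks converge exponentially. The limit is one of the fixed points above, and its end-to-end orbit has rank one.

The coupling matrices depend continuously on $\nabla\rho$ at $n$ points, which gives openness. Their rank is at most $n-2$, so they can be Hurwitz only if $d-1\le n-2$. Lemma 1 gives the converse. ∎

### B.7 Proof of Theorem 4

Normalize $\omega_*^\top\omega=1$, and put $\tilde\omega=\tan(\pi T/2)\,\omega_*$ and $Z_*=\omega\tilde\omega^\top$. Write
$$Y=\begin{pmatrix}B_1^\top\\B_2\end{pmatrix},\qquad Z=B_3,\qquad\hat A=\begin{pmatrix}A_{\rm in}&0\\0&0\end{pmatrix},\qquad N(Z)=n\eta\begin{pmatrix}0&TZ\\Z^\top T&0\end{pmatrix}.$$
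Then $\Phi=\langle Y,N(Z)Y\rangle/(2n\eta)$. The symmetric matrix $N_*=N(Z_*)$ has exactly two nonzero eigenvalues $\pm\mu$, where $\mu=n\eta|T\omega||\tilde\omega|>0$. Let $Y^+$ be the projection of the columns of $Y$ onto the eigenvector for $\mu$.

The sign change in the first hidden layer sends $(Y,Z)$ to $(-Y,Z)$. So the $Y$-component of $R_\epsilon$, and each of its Taylor terms, vanishes at $Y=0$. With $\varrho=r^2+\epsilon r+\epsilon^3$, Theorem 1 therefore gives
$$\begin{aligned}Y_{j+1}&=\big(I+\epsilon^2\hat A+N(Z_j)\big)Y_j+O(\varrho_j|Y_j|)+o(\alpha)\lambda^j,\\ Z_{j+1}&=(I+\epsilon^2A_{\rm out})Z_j+O\big(|Y_j|^2+\varrho_jr_j\big)+o(\alpha)\lambda^j .\end{aligned}\tag{14}$$

Let $\theta_j=\alpha(1+\gamma\epsilon^2)^j$. For a constant $K$, let $j_K$ be the first index with $\theta_j\ge K\epsilon^2$. Let $J$ be the first index with $\theta_j\ge(6\gamma/\mu)\epsilon^2\log(1/\alpha)$. Since $\alpha\le\epsilon^3$,
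$$j_K\sim J\sim\frac{\log(\epsilon^2/\alpha)}{\gamma\epsilon^2}.\tag{15}$$

As long as $r_j=O(\theta_j)$ and $j\le J$, we have $\sum_{i<j}\varrho_i=O(\epsilon\log(1/\alpha))=o(1)$. Assumption (a) and variation of constants then give
$$|Z_j/\theta_j-Z_*|\le Ce^{-c\epsilon^2j}+C\sum_{i<j}|Y_i|^2/\theta_i+o(1).\tag{16}$$

**Stage 1: The Last Layer Grows.** By (b), the powers of $I+\epsilon^2\hat A$ are uniformly bounded. Also $\sum_{j<j_K}\theta_j=O(K)$. While $Z_j=O(\theta_j)$, Gronwall's inequality in (14) gives $|Y_j|\le C_K\alpha$. The sum in (16) is then $O_K(\alpha/\epsilon^2)=o(1)$. So both bounds hold up to $j_K$, and the plateau has not ended by then.

Define $s$ by $\theta_j=\epsilon^2e^{\gamma s}$, and let $\Pi=\lim_{s\to\infty}e^{sA_{\rm in}}$. By Arzelà–Ascoli and dominated convergence in the variation of constants formula, $Y_j/\alpha$ converges to the solution of
$$\bar Y(s)=\begin{pmatrix}\Pi\\I\end{pmatrix}\sec(\pi T/2)+\int_{-\infty}^se^{(s-s')\hat A}\,e^{\gamma s'}N_*\bar Y(s')\,ds'$$
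that is bounded as $s\to-\infty$. This solution is unique by Gronwall's inequality.

We claim that $\bar Y$ grows at nearly the maximal rate. Write $\bar Y\cos(\pi T/2)\nu=(x,y)$ and $\beta=\tilde\omega^\top y$, and let $g=n\eta T\omega$. Then
$$\dot x=A_{\rm in}x+e^{\gamma s}\beta g,\qquad\dot\beta=e^{\gamma s}|\tilde\omega|^2g^\top x .$$
By (c), the initial values at $s=-\infty$ are $x=\Pi\nu=0$ and $\beta=\beta_0\ne0$. The solution is
$$\beta=\sum_{i\ge0}\beta_ie^{2i\gamma s},\qquad x=\sum_{i\ge0}\beta_ie^{(2i+1)\gamma s}\big((2i+1)\gamma I-A_{\rm in}\big)^{-1}g,$$
where
$$\frac{\beta_{i+1}}{\beta_i}=\frac{|\tilde\omega|^2\,g^\top\big((2i+1)\gamma I-A_{\rm in}\big)^{-1}g}{(2i+2)\gamma}\sim\frac{(\mu/\gamma)^2}{(2i+1)(2i+2)}\qquad(i\to\infty).$$
By (b), every ratio is positive. Comparison with the series of $\cosh$ gives $|\bar Y(s)|\ge c\exp(0.9\,\mu e^{\gamma s}/\gamma)$.

On the other hand,
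$$\frac d{ds}\log|\bar Y|\le C+\mu e^{\gamma s}\,\frac{|\bar Y^+|^2}{|\bar Y|^2}.$$
Hence $|\bar Y^+|^2>\frac34|\bar Y|^2$ at arbitrarily large times $s$.

Fix a small $\kappa>0$. Then choose such an $s$ with $K=e^{\gamma s}$ sufficiently large in terms of $\kappa$. At time $j_K$ we have $|Y|\asymp_K\alpha$ and
$$|Y^+|^2\ge\tfrac23|Y|^2.\tag{17}$$

**Stage 2: The Other Layers Catch Up.** Consider the times $j\in[j_K,J]$ during which $|Y_j|\le\kappa\theta_j$ and $|Z_j/\theta_j-Z_*|\le\kappa$. The transient terms in (14) are now negligible, since $\lambda^j=o(\epsilon^2)$. So
$$Y_{j+1}=(I+\theta_jN_*)Y_j+O\big((\kappa+K^{-1}+o(1))\,\theta_j|Y_j|\big).$$
The matrix $I+\theta_jN_*$ expands $Y^+$ by $1+\mu\theta_j$ and does not expand its complement. Thus (17) is preserved. At each step, $|Y^+|$ grows by a factor of at least $1+\mu\theta_j/2$, and $|Y_j^+|/\theta_j$ grows by a factor of at least $1+\mu\theta_j/4$.

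Telescoping the square of the latter quantity gives
$$\sum_{j_K\le i<j}|Y_i|^2/\theta_i\le C\kappa^2,$$
with $C$ independent of $K$. By (16), the condition on $Z_j$ cannot be the first to fail.

Moreover, $\sum_{j_K\le j<J}\theta_j\sim(6/\mu)\log(1/\alpha)$. If Stage 2 lasted until $J$, then $|Y^+|$ would exceed one, which is impossible. So $|Y_j|$ reaches $\kappa\theta_j$ by time $J$.

**Stage 3: Escape.** At that time $r\asymp\theta_j\ge K\epsilon^2$. By (17), $\langle Y,N_*Y\rangle\ge\mu|Y|^2/3$, so $\Phi\ge c\kappa^2r^3$.

From then on, the linear term in (6) is $O(r^2/K)$. For our choice of $K$, Lemma 3 ends the plateau within $O(\epsilon^{-2})$ further periods. Each period has $n$ steps, so (15) gives (8). ∎

### B.8 Proof of Theorem 5

For a periodic sequence $\psi$, let $S\psi$ be the periodic solution of $y_{t+1}=(1-k_t)y_t+q_t\psi_t$. Note that $Sa=a$. Let $\phi^0$ be the periodic solution of
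$$y_{t+1}=(1-k_t)y_t+a_{t+1}-a_t,$$
and put $\phi^1=S\phi^0$ and $\phi^2=S\phi^1$.

**The Four-Cycle.** Let $L=3$ and $\eta=0.85$. The map $F^4$ sends $[0.87564,0.87566]$ into itself, with derivative in $(-0.06,-0.05)$. Its fixed point generates the attracting cycle
$$a=(0.87564695,\ 1.08980418,\ 0.79267033,\ 1.06074746).$$
Along it, $\prod(1-k_t)\approx0.0050$ and $\prod(1+p_t)\approx0.7473$. Solving the four-step linear recursions above and in (5) gives the following values, to within $2\times10^{-6}$.

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p_t$ | −0.244570 | 0.272649 | −0.338195 | 0.174500 |
| $k_t$ | 0.499730 | 1.198982 | 0.335575 | 1.076135 |
| $\phi^0_t$ | −0.189277 | 0.119467 | −0.320906 | 0.054859 |
| $\phi^1_t$ | 0.059207 | −0.111260 | 0.132805 | −0.127977 |
| $\phi^2_t$ | −0.117134 | −0.014531 | −0.100172 | 0.022923 |
| $\zeta_t[\phi^0]$ | −1.429722 | −1.432645 | −1.419169 | −1.413263 |
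| $\zeta_t[\phi^1]$ | 0.903927 | 0.877528 | 0.892832 | 0.919873 |
| $\zeta_t[\phi^2]$ | −0.416207 | −0.431589 | −0.470677 | −0.466789 |

Thus the cycle is a stable oscillation for small $\sigma_2$. Write $Q_{ij}=Q(\phi^i,\phi^j)$. Formula (5) gives, to within $0.01$ in each entry,
$$10^3\,(Q_{00},\,Q_{11},\,Q_{22},\,Q_{02},\,Q_{20})=(-1.91,\ 0.92,\ -1.54,\ 3.41,\ 0.67).$$
We use only the three strict inequalities
$$Q_{00}<0,\qquad\gamma_0:=Q_{11}>0,\qquad Q_{00}Q_{22}-Q_{02}Q_{20}>0.\tag{18}$$
By continuity, they hold uniformly on an interval $\mathcal I\ni0.85$.

**Part 1.** Index the coordinates of $\mathbb R^m$ by $2,\dots,d$. After flipping signs of coordinates, we may assume $b\ge0$. Here $G_t^{\rm in}=a_t^3b$ and $G_t^{\rm out}=0$. So (4) reads
$$\hat v^i=\sigma_iS\hat u^i+b_i(\phi^0-a),\qquad\hat u^i=\sigma_iS\hat v^i .$$
Multiples of $a$ do not affect $Q$. Modulo such multiples,
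$$\hat v^i=b_i\psi^i,\qquad\hat u^i=\sigma_ib_iS\psi^i,\qquad\psi^i=(I-\sigma_i^2S^2)^{-1}\phi^0 .$$
Hence, with constants independent of $d$ and $b$,
$$[A_{\rm out}]_{ij}=\sigma_ib_i\,\sigma_jb_j\big(\gamma_0+O(\sigma_2^2)\big),\qquad[A_{\rm in}]_{ij}=b_ib_j\big(Q_{00}+O(\sigma_2^2)\big).$$

For small $\sigma_2$, the matrix $A_{\rm out}$ is entrywise positive on the support of $Tb$ and zero elsewhere. The Perron–Frobenius theorem gives (a) and the stated value of $\gamma$, with $\omega$ and $\omega_*$ positive on that support. The Perron vector $\nu$ of $-A_{\rm in}$ is positive on the support of $b$, which gives (c).

For (b), let $y\in\mathbb R^m$. Then
$$\sum_iy_ib_i\psi^i=(b^\top y)\,\phi^0+O(\sigma_2|Tb||y|).$$
Since $Q_{00}<0$, completing the square gives $y^\top A_{\rm in}y\le C\sigma_2^2|Tb|^2|y|^2$. For small $\sigma_2$ and $y\ne0$, this is less than $\gamma|y|^2$.

It remains to show that $e^{sA_{\rm in}}$ converges. The matrix $A_{\rm in}$ has negative trace, and its rank is at most $n-2=2$. To compute its principal $2\times2$ minors, replace $\psi^j$ by the divided difference
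$$\frac{\psi^j-\psi^i}{\sigma_j^2-\sigma_i^2}=\phi^2+O(\sigma_2^2).$$
The minor with indices $i,j$ is then
$$b_i^2b_j^2(\sigma_i^2-\sigma_j^2)^2\big(Q_{00}Q_{22}-Q_{02}Q_{20}+O(\sigma_2^2)\big),$$
which is nonnegative by (18). This formula also holds when $\sigma_i=\sigma_j$.

If some minor is positive, then $A_{\rm in}$ has two eigenvalues with negative sum and positive product, and any zero eigenvalue is semisimple. Otherwise $\sigma_i$ is constant on the support of $b$, and $A_{\rm in}$ is a negative multiple of $bb^\top$. In both cases $e^{sA_{\rm in}}$ converges.

**Part 2.** Let $b$ and $b'$ be the $(1,2)$ and $(2,1)$ entries of $\mathcal H(e_1e_1^\top)$. As $\sigma_2\to0$, the responses tend to $b(\phi^0-a)$ and $b'(\phi^0-a)$. Thus $A_{\rm in}\to b^2Q_{00}<0$ and $A_{\rm out}\to b'^2Q_{00}<0$. ∎

## C Auxiliary Results

We prove Proposition 1.

**An Invariant Interval.** Let $1/L\le\eta\le3/L$ and $\bar a=1+1/(2L)$. For $0\le a\le1$, put $P=a^L$. Concavity gives $a\le1-(1-P)/L$ and $a^{L-1}\le P^{2/3}\le(1+2P)/3$. Therefore
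$$L\big(F(a)-1\big)\le2P(1-P)\le\tfrac12 .$$
On $(0,\bar a]$ we also have
$$-1<p\le\tfrac3L\,\bar a^{L-2}(\bar a^L-1)<1,\qquad0<k\le\tfrac3L\,\bar a^{2L-2}<2 .$$
These bounds follow by direct evaluation for $L=3,4$, and from $\bar a^L\le\sqrt e$ for $L\ge5$.

So $F$ maps $[0,\bar a]$ into itself. Every positive cycle there with period at least two and multiplier of modulus below one is a stable oscillation for small $\sigma_2$. By Descartes' rule of signs, $F$ is unimodal on this interval. Let $a_c$ be its critical point.

**Long Periods.** At $\eta=1/L$, the critical point is fixed. We claim that at $\eta=3/L$,
$$F(a_c)>1>a_c>F^2(a_c),\qquad F^3(a_c)<1.\tag{19}$$
In the coordinate $x=L(a-1)$, the map becomes
$$G_L(x)=x+3(1+x/L)^{L-1}\big(1-(1+x/L)^L\big).$$
This is nonincreasing in $L$ for $x\ge-1$. Indeed, $(1+x/L)^L$ increases with $L$, while $(1+x/L)^{L-1}$ increases for $x\ge0$ and decreases for $-1\le x\le0$. Let $G_\infty$ be the limit. Direct evaluation gives
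$$\begin{aligned}G_5(-0.35)&>0.33,&G_3(0.33)&<-1,&G_3(-1)&<0,\\ G_\infty(-0.32)&>0.276,&G_6(0.276)&<-0.88,&G_6(-0.88)&<0 .\end{aligned}$$
The first row covers $3\le L\le5$, and the second covers $L\ge6$. Each provides $b_1>1>b_2$ with $F(a_c)>b_1$, $F(b_1)<b_2$ and $F(b_2)<1$. Since $F\ge1$ on $[a_c,1]$, we have $b_2<a_c$. Now (19) follows from unimodality.

By (19), the kneading sequence at $\eta=3/L$ is at least $\mathsf{RLR}^\infty$. We use the intermediate value theorem for kneading sequences [18, 19]. It states that in a family of $C^1$ unimodal maps varying continuously in $C^1$, every maximal sequence strictly between the kneading sequences of two members is realized.

The superstable period-doubling sequences $\mathsf{RC},\mathsf{RLRC},\dots$ all lie strictly between $\mathsf C$ and $\mathsf{RLR}^\infty$. Hence a superstable cycle of each period $2^i$ occurs for some $\eta\in(1/L,3/L)$. It remains attracting on an open interval of learning rates.

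**Admissible Scales.** Every stable oscillation contains a point of $(0,1)$. On that interval $F(a)>a$, so this point has a backward orbit decreasing to $0$. The basin is open. It therefore contains a point $a^\circ<1/2$ whose forward orbit never equals $1/2$. Let $a^\dagger$ be the first point of that orbit above $1/2$, and let $\mathcal K$ contain a neighborhood of $a^\dagger$.

For each $t$, let $\alpha_t$ be the smallest scale with $\max_{s\le t}x_s=a^\circ$. Then $\alpha_t\to0$, and at this scale $(x_t,z_t)\to(a^\circ,a^\circ)$. So $x_{t_1}\to a^\dagger$. By continuity, for large $t$ all scales in a neighborhood of $\alpha_t$ are admissible. ∎
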